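# Wasserstein permutation tests on fine partitions can lose the geometry that Sinkhorn tests keep

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample permutation tests that compare the frequencies of $k$ cells through a transport cost are studied as $k$ grows with the sample size $N$. For the Voronoi cells of the checkerboard lattice, in any sufficiently large fixed dimension $d$, the Wasserstein test is shown to have detection threshold $k^{1/4}N^{-1/2}$, the same as the chi-square test. Its local power depends on the alternative only through an $L^2$ norm. On the same cells, a Sinkhorn test with regularization of the order of the squared cell diameter has the smaller threshold $k^{1/4-1/d}N^{-1/2}$. The main step is a proof that the unregularized Kantorovich potential is a local function of the sampling noise.

## 1 Introduction

Transport distances are attractive in two-sample testing because they take into account where the observations lie. A chi-square statistic treats all pairs of cells alike. A transport statistic should notice when many neighboring cells have small excesses of the same sign, since that mass has to travel far.

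Bigot et al. [2] test the equality of two distributions with the Sinkhorn divergence between the frequency vectors of a fixed partition. Del Barrio, Osorio and Quiroz [5] take the partition from $k$-means clustering of the joint sample, and calibrate by permutations. They also run the unregularized Wasserstein statistic on their cells, and it often does worse. For one Gaussian shift in their Table 1, its power is 51%, against 73% for the entropic cost. The curse of dimensionality is not the explanation, because on a fixed number of cells both costs converge at the parametric rate. This suggests a question: does the Wasserstein statistic between cell frequencies actually profit from the positions of the cells?

The available theory does not decide the matter. Sommerfeld and Munk [12] represent the null limit, for fixed $k$, as the value of a Gaussian linear program. Maillard and Saumard [9] give separation rates for Wasserstein tests in terms of the expected distance between empirical and population measures. Arguments of that type give only upper bounds on the threshold. Feng and Mordant [7] and Feng [6] study the fluctuations of the matching cost when no partition is used. For nearest neighbor tests, detection thresholds were found by Bhattacharya [1].

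We show that the answer can be negative. On a lattice partition in high dimension, the Wasserstein test has exactly the detection threshold of the chi-square test (Theorem 1). A small entropic penalty improves this threshold by a factor of order $k^{1/d}$ (Theorem 2). The reason is that sampling noise already forces mass to move between most pairs of neighboring cells with excesses of opposite sign. Slightly redirecting these movements carries a weak signal over long distances at no additional cost.

The proof is a contour argument of Peierls type, guided by the Imry–Ma comparison of bulk fluctuations with boundary costs [8]. It uses a counting method from the theory of greedy lattice animals [3]. Related flatness results are those of Dario, Harel and Peled [4], for integer-valued surfaces in a weak random field, and of Peled [10], for typical Lipschitz functions in high dimension. Our problem has no gradient energy and no weak-disorder parameter, so the stiffness must come from the noise itself.

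Section 2 introduces the statistics and reduces them to a Gaussian model. Section 3 proves the two theorems. Section 4 compares the tests and discusses the scope of the results.

## 2 Permutation statistics on a fine partition

### 2.1 Definitions of the cells and the statistics

We work on the flat torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d\ge3$ fixed. Let $\mathbb D$ be the lattice of integer vectors with even coordinate sum. For even $L$, put $V=\mathbb D/L\mathbb Z^d$ and $k=|V|=L^d/2$. The points $x/L$, $x\in V$, have congruent Voronoi cells $C_x$. Each is the mean of its cell, so they form a fixed point of the $k$-means iteration for the uniform law.

We allow any centers $\hat\mu_x$, computed from the unlabeled joint sample, such that
$$\max_x|\hat\mu_x-x/L|\le k^{-10}\tag{1}$$
with probability tending to one. Under assumption (2) below, this includes one $k$-means step started at the lattice. Section 4 gives an example with exact $k$-means centers.

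Both samples have size $n$, and $N=2n$. Let $\mathbf a,\mathbf b$ be their frequency vectors on the Voronoi cells of the $\hat\mu_x$, and let $\mathbf c=(\mathbf a+\mathbf b)/2$. With $D_{xy}$ the squared distance between centers, the basic statistic of [5] is
$$S_\lambda(\mathbf a,\mathbf b)=\min_T\sum_{x,y}\left(D_{xy}T_{xy}+\lambda T_{xy}\log T_{xy}\right),$$
where $T$ ranges over probability matrices with marginals $\mathbf a,\mathbf b$. The Wasserstein statistic is $W=S_0$.

Fix $B\ge1$. Let $(\mathbf a^0,\mathbf b^0)$ be the observed pair, and let $(\mathbf a^i,\mathbf b^i)$, $1\le i\le B$, come from independent random splits of the joint sample into halves. The $p$-value $\hat p$ is the fraction of these $B$ splits whose statistic is at least the observed one.

### 2.2 Local alternatives and a Gaussian approximation

The first sample is uniform. The second has density $1+tg$, where $g\neq0$ is a fixed Lipschitz function with integral zero. Throughout,
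$$k\to\infty,\qquad k\le N^{1/30},\qquad 0\le t\le kN^{-1/2}.\tag{2}$$
The exponents in (1) and (2) are chosen for convenience.

A test has *threshold* $t_N^*$ if the following two statements hold.

* When $t/t_N^*\to0$, the law of $\hat p$ converges to the uniform law on $\{0,1/B,\dots,1\}$, as it does under the null hypothesis.
* When $t/t_N^*\to\infty$, $\Pr(\hat p=0)\to1$.

The $\Delta=2d(d-1)$ vectors $\pm e_i\pm e_j$, $i\ne j$, are called roots. Two sites of $V$ are neighbors if they differ by a root. Write $\operatorname{dist}$ for the graph distance and $\mathcal B(x,r)$ for its balls. Call $\phi\in\mathbb R^V$ Lipschitz if it changes by at most one along each edge. For $\zeta\in\mathbb R^V$ with sum zero, define
$$F(\zeta)=\max\{\langle\phi,\zeta\rangle:\phi\text{ Lipschitz}\}.$$
Let $\Pi\xi=\xi-\bar\xi$ denote centering, and put
$$\mathbf g=(g_x),\quad g_x=k\int_{C_x}g,\qquad \theta=\tfrac t2\sqrt{N/k},\qquad \zeta^i=\tfrac12\sqrt{Nk}\,(\mathbf b^i-\mathbf a^i).$$
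The letters $c,C$ denote positive absolute constants. Constants implicit in $O$, $o$, $\asymp$ and $\gtrsim$ may depend on $d$, $g$ and $B$.

**Lemma 1.** *On a suitable probability space there are independent standard Gaussian vectors $\xi^0,\dots,\xi^B\in\mathbb R^V$ such that, with $\eta^0=\Pi\xi^0+\theta\mathbf g$ and $\eta^i=\Pi\xi^i$ for $i\ge1$,*
$$|\zeta^i-\eta^i|=O_P(k^{-3}),\qquad \|k\mathbf c-1\|_\infty=O_P(k^{-9}),$$
$$\tfrac14L^2\sqrt{Nk}\;W(\mathbf a^i,\mathbf b^i)=F(\eta^i)+o_P(1).$$

*Proof.* The $B+1$ splits divide the observations into groups indexed by $\sigma\in\{-1,1\}^{B+1}$, of sizes $2^{-B-1}N+O_P(\sqrt N)$. Given the splits, these groups are independent i.i.d. samples.

First use the cells $C_x$. By Zhai's theorem [14], a normalized sum of $m$ centered i.i.d. vectors in $\mathbb R^k$, of norm at most $2$, is within quadratic Wasserstein distance $10\sqrt k(1+\log m)/\sqrt m$ of the Gaussian vector with the same covariance. For cell probabilities $p_x=(1+O(t))/k$, that vector can be written as
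$$\big(\sqrt{p_x}Z_x-p_x\langle\sqrt p,Z\rangle\big)_x=k^{-1/2}\Pi Z+O_P(t),$$
with $Z$ standard Gaussian. Apply this in each group, and set $\xi^i=2^{-(B+1)/2}\sum_\sigma\sigma_iZ^\sigma$. These vectors are independent. The conditional mean of $\zeta^0$ is $\theta\mathbf g$, and those of the other $\zeta^i$ are $O_P(t)$. The total error is $O_P(k^2N^{-1/2}\log N)$.

Under (1), each actual cell is a polytope with $O(1)$ facets, and differs from $C_x$ inside a deterministic set of volume $O(k^{-10})$. For a VC class of bounded index, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope [13, Theorems 2.6.7 and 2.14.1]. Changing cells therefore changes the centered part of each $\zeta_x^i$ by $O(k^{-9/2})$ in expectation. In the mean part, the uniform density cancels, leaving $O(\sqrt{Nk}\,tk^{-10})$. This gives the first assertion. The same bounds give the second.

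Every nonzero $z\in\mathbb D$ has $z\cdot\gamma\ge2$ for some root $\gamma$, and then $|z-\gamma|^2\le|z|^2-2$. Hence $|x-y|^2\ge2\operatorname{dist}(x,y)$. For the unperturbed centers, Kantorovich duality gives $W\ge2L^{-2}F(\mathbf b-\mathbf a)$.

For the reverse inequality, transport $(\mathbf a-\mathbf b)^+$ optimally to $(\mathbf a-\mathbf b)^-$ along graph geodesics. The outflow at any site is at most $\|\mathbf a-\mathbf b\|_1$, which is less than $\min_x a_x$ with probability tending to one. Putting the edge flows off the diagonal and the remaining mass on the diagonal gives a coupling that attains the bound.

Finally, (1) changes the costs by a factor $1+O(k^{-9})$, while $F$ has Lipschitz constant $O(L\sqrt k)$ and $|\eta^i|=O_P(k)$. The last assertion follows. ∎

## 3 Theoretical results

In Sections 3.1–3.4, $d$ exceeds a large absolute constant, and $L$ is large depending on $d$. The vector $\xi\in\mathbb R^V$ is standard Gaussian. We set
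$$J=\lfloor L/10\rfloor,\qquad \ell=\lceil L^{1/(4d)}\rceil,\qquad \kappa=E\xi_x^+=(2\pi)^{-1/2}.$$

### 3.1 Good and bad sites

Let $A$ be the operator that averages over neighbors. Suppose that each site $x$ sends mass $\zeta_x^+\zeta_y^-/(\kappa\Delta)$ to each neighbor $y$. The part of $\zeta$ left unbalanced is
$$\rho(\zeta)=\zeta-\kappa^{-1}(\zeta^+A\zeta^--\zeta^-A\zeta^+).$$
Write $\rho=\rho(\xi)$ and $\psi=\sum_{j=0}^{J-1}A^j\rho$, so that
$$\rho=(I-A)\psi+A^J\rho.\tag{3}$$

Let $H^\pm=\{x:\pm\xi_x\ge2\}$ and $c_0=\frac12\Pr(\xi_x\ge2)^4$. Let $\varepsilon\in(0,1)$ be an absolute constant, to be fixed in Lemma 3. A site $x$ is *good* if it satisfies the following conditions.

* **(G1)** $|A\xi^\pm-\kappa|\le\varepsilon\kappa$ on $\mathcal B(x,1)$.
* **(G2)** For any disjoint $\Sigma^+,\Sigma^-\subset\mathcal B(x,3)$ with at most two points each, at least $c_0\Delta$ roots $\gamma$ satisfy $\Sigma^++\gamma\subset H^+$ and $\Sigma^-+\gamma\subset H^-$.
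* **(G3)** $|A^j\rho(x)|\le\varepsilon j^{-2}$ for $1\le j\le J$.

At a good site,
$$|\rho_x|\le\varepsilon|\xi_x|,\qquad|\psi_x|\le\varepsilon(2+|\xi_x|).\tag{4}$$
Put $M_x=0$ at good sites, and $M_x=1+|\rho_x|+|\psi_x|$ at the others, which we call bad.

**Lemma 2.** *There is an absolute $c_1>0$ such that, for every $p$, the following event $\mathcal E$ has probability $1-O(L^{-p})$: $\|\xi\|_\infty\le\log L$, $\|A^J\rho\|_\infty\le J^{-2}$, and*
$$\sum_{x\in\Gamma}M_x\le e^{-c_1d/2}|\Gamma|\quad\text{for every connected }\Gamma\subset V\text{ with }|\Gamma|\ge\ell.\tag{5}$$

*Proof.* Let $q_j$ be the largest entry of $A^j$. For $j\le J$ it can be computed on $\mathbb D$. We first show that
$$q_j\le Cd^{-2}j^{-6}.\tag{6}$$
The sequence $q_j$ is nonincreasing, and $q_1=1/\Delta$. By Cauchy–Schwarz, $q_4$ is a return probability. A closed walk of four steps uses at most four coordinates, so $q_4\le Cd^4/\Delta^4\le Cd^{-4}$.

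Next divide the coordinates into 24 nearly equal groups, and sum within each group. The projected walk on $\mathbb Z^{24}$ takes each step $\pm e_a\pm e_b$, $a\neq b$, with probability at least $c$. Its point probabilities are therefore at most $Cj^{-12}$, and so $q_j\le Cj^{-12}$. For $j\ge4$, the geometric mean of these two bounds gives (6). For $j\le3$, use $q_j\le q_1$.

Put $\beta^\pm=\xi^\pm-\kappa$, and let $Q$ be diagonal with entries $A^j(x,\cdot)$. Then
$$A^j\rho(x)=A^{j+1}\xi(x)-\kappa^{-1}\langle\beta^+,(QA-AQ)\beta^-\rangle.$$
The first term is Gaussian with variance at most $q_j$. The matrix $QA-AQ$ has zero diagonal, operator norm at most $2q_j$, and Hilbert–Schmidt norm at most $2\sqrt{q_j}$.

The Hanson–Wright inequality [11] bounds the $L^r$ norm of a centered quadratic form in independent, centered, uniformly sub-Gaussian variables by $C(\sqrt r\|\cdot\|_{HS}+r\|\cdot\|_{op})$. This bound applies to our bilinear form, since it equals four times the average of its restrictions to $U\times U^c$ over all $U\subset V$. Consequently,
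$$\Pr\big(|A^j\rho(x)|>\varepsilon j^{-2}\big)\le C\exp(-cj^{-4}/q_j)\le C\exp(-cd^2j^2).$$
The first two requirements of $\mathcal E$ thus have the stated probability.

Conditions (G1) and (G2) fail with probability at most $d^Ce^{-c\Delta}$. For (G2), use the bounded differences inequality: the count has mean at least $2c_0\Delta$ and involves at most $4\Delta$ variables, each affecting at most four terms.

Let $E_1(x)$ be the event that (G1), (G2), or the case $j=1$ of (G3) fails. For $2\le l\le J$, let $E_l(x)$ be the event that the case $j=l$ of (G3) fails, or that $\max_{\mathcal B(x,l)}|\xi|>d(l-1)$. The event $E_l(x)$ depends only on the variables in $\mathcal B(x,l+3)$. For a suitable $c_1$,
$$\Pr(E_l(x))\le e^{-4c_1d^2l^2}.$$

Suppose $\|\xi\|_\infty\le\log L$. At a bad site $x$, take the least $l\ge1$ such that (G3) holds for all $j>l$ and $|\xi|\le dl$ on $\mathcal B(x,l+1)$. Then $l\le J$, the event $E_l(x)$ occurs, and $|A^j\rho(x)|\le Cd^2l^2$ for $0\le j\le l$. Hence
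$$M_x\le Cd^2\sum_{l\le J}l^3\,1_{E_l(x)}.\tag{7}$$

Fix $m\ge\ell$ and $l$, and put $q=\lceil me^{-c_1dl}\rceil$. Consider the event that some connected set of size $m$ contains $q$ sites, at mutual distances greater than $2l+6$, at which $E_l$ occurs. Order these sites along a tour of a spanning tree. Their successive differences have total $\ell^1$ length at most $4m$. The number of possible sequences is therefore at most
$$k\,e^{4q}\Big(\sum_{z\in\mathbb Z^d}e^{-q\|z\|_1/m}\Big)^q\le k\big(e^4(3m/q)^d\big)^q.$$
By independence, the event has probability at most $k\exp(-c_1d^2l^2q)$.

Either $q\ge\sqrt m$ or $l\ge\log m/(2c_1d)$, so $l^2q\gtrsim\log^2L$. We can thus exclude these events for all $m$ and $l$, at a cost $O(L^{-p})$. Then $E_l$ occurs at no more than $(\Delta+1)^{2l+6}me^{-c_1dl}$ sites of any connected set of size $m\ge\ell$. Summing in (7) proves (5) for large $d$. ∎

### 3.2 The cost of departing from the sign pattern

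Call $\zeta$ *generic* if its sum over every nonempty proper subset of $V$ is nonzero. The function $s=\frac12\operatorname{sign}\zeta$ is Lipschitz, and $\langle s,\zeta\rangle=\frac12\|\zeta\|_1$. We compare other Lipschitz functions with it.

For $v:V\to\mathbb Z$, let $\Gamma(v)$ be the set of endpoints of edges along which $v$ changes. For any set $\Gamma$, write $\Gamma^*$ for its neighborhood of radius two. Give the edge $xy$ the weight
$$\omega(xy)=(\zeta_x^+\zeta_y^-+\zeta_x^-\zeta_y^+)\,|v_x-v_y|.$$

**Lemma 3.** *Assume $\mathcal E$, and let $\zeta$ be generic with $\|\zeta-\xi\|_\infty\le L^{-2}$. Suppose that $v:V\to\mathbb Z$ has median zero and that $s+v$ is Lipschitz. Then, with $\Gamma=\Gamma(v)$,*
$$\langle v,\zeta\rangle\le-\frac1{2\kappa\Delta}\sum_e\omega(e)+6\sum_{x\in\Gamma^*}M_x+O\Big(\frac{\log L}L\Big)|\Gamma|.$$

*Proof.* The increments of $v$ are at most two in absolute value. If $x,y$ are neighbors and $\zeta_x>0>\zeta_y$, the Lipschitz condition forces $v_x\le v_y$. Summation by parts therefore gives
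$$\langle v,\zeta\rangle=-\frac1{\kappa\Delta}\sum_e\omega(e)+\langle v,\rho(\zeta)\rangle.\tag{8}$$

Translating along a geodesic gives $\sum_x|v_{x+z}-v_x|=O(L)|\Gamma|$ for every $z$. Averaging over $z$ and using the median, we get $\|v\|_1=O(L)|\Gamma|$. Also $\|\rho(\zeta)-\rho\|_\infty=O(L^{-2}\log L)$. We may thus replace $\rho(\zeta)$ by $\rho$ in (8).

Let $\bar v_x^\pm$ be the mean of $v$ over the neighbors of $x$ in $H^\pm$, or $v_x$ if there are none. Put $\tilde v_x=\bar v_x^-$ if $\zeta_x>0$, and $\tilde v_x=\bar v_x^+$ otherwise. By (3),
$$\langle v,\rho\rangle=\langle v-\tilde v,\rho\rangle+\langle(I-A)\tilde v,\psi\rangle+\langle\tilde v,A^J\rho\rangle.\tag{9}$$
The last term is $O(|\Gamma|/L)$. The functions $v-\tilde v$ and $(I-A)\tilde v$ vanish outside $\Gamma^*$ and are bounded by six. Bad sites therefore contribute at most $6\sum_{\Gamma^*}M_x$ to the first two terms.

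At a good site, (G2) gives
$$|\zeta_x||v_x-\tilde v_x|\le(c_0\Delta)^{-1}\sum_{e\ni x}\omega(e).$$
By (4), good sites contribute at most $C\varepsilon\Delta^{-1}\sum_e\omega(e)+2L^{-2}|\Gamma|$ to the first term of (9).

For the second term, let $zz'$ be an edge in $\mathcal B(x,2)$, where $x$ is good. Take neighbors $y\in H^+$ of $z$ and $y'\in H^-$ of $z'$. The sets $\Sigma^+=\{z,y'\}$ and $\Sigma^-=\{y,z'\}$ are disjoint. By (G2), for at least $c_0\Delta$ roots $\gamma$ the path
$$y,\quad y+\gamma,\quad z+\gamma,\quad z'+\gamma,\quad y'+\gamma,\quad y'\tag{10}$$
alternates between $H^+$ and $H^-$. On each of its edges, the change in $v$ is at most $\omega$.

Let $\bar\omega(e)$ be the mean of $\omega(e+\gamma)$ over all roots, and $\bar\omega(z)$ the mean of $\bar\omega(e)$ over the edges at $z$. Averaging (10) over $\gamma,y,y'$ gives
$$|\bar v_z^+-\bar v_{z'}^-|\le c_0^{-3}\big(2\bar\omega(z)+\bar\omega(zz')+2\bar\omega(z')\big).$$

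Every edge $xx'$ lies in $4(d-2)$ triangles. In any one of them, $\tilde v_x$ and $\tilde v_{x'}$ are linked by one or two such comparisons. Averaging over the triangles at $x$, we obtain
$$|(I-A)\tilde v(x)|\le C\,E\,\omega(x+\gamma+\mathbf e).$$
Here $\gamma$ is a uniform root, and $\mathbf e$ is an independent random edge. The law of $\mathbf e$ does not depend on $x$ and is invariant under signed permutations of the coordinates. Its direction is thus uniform, so that
$$\sum_zE\,\omega(z+\mathbf e)=\frac2\Delta\sum_e\omega(e).$$

By (G1), $A[(2+|\xi|)1_{\rm good}]\le4$ everywhere. Hence (4) yields
$$\sum_{x\text{ good}}|\psi_x|\,|(I-A)\tilde v(x)|\le C\varepsilon\sum_zA[(2+|\xi|)1_{\rm good}](z)\,E\,\omega(z+\mathbf e)\le\frac{C\varepsilon}\Delta\sum_e\omega(e).$$
These constants $C$ depend on neither $d$ nor $\varepsilon$. Choose $\varepsilon$ so that the good sites use at most half of the negative term in (8). ∎

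### 3.3 Locality of the Kantorovich potential

For $r\le L/10$, let $\Lambda_r(z)=\{x:\|x-z\|_\infty\le r\}$. The *local problem* is to maximize $\langle\phi,\zeta\rangle$ over Lipschitz functions equal to $s$ outside $\Lambda_r(z)$.

For generic $\zeta$, its maximizer is unique and takes values in $\mathbb Z+\frac12$. Indeed, the edges along which a maximizer changes by exactly one must connect every site to the exterior. Otherwise some component could be shifted in both directions, and $\zeta$ would have sum zero on it. Applying this observation to the midpoint of two maximizers gives uniqueness. The same conclusions hold, up to an additive constant, for the *global problem* that defines $F$.

Let $\Phi_z^r(\zeta)$ be the value at $z$ of the local maximizer. It depends only on $\zeta$ in $\Lambda_{r+1}(z)$, is odd in $\zeta$, and satisfies $|\Phi_z^r|\le r+2$.

It is also nondecreasing in $\zeta$. If $\zeta\le\zeta'$ have maximizers $\phi,\phi'$, comparing $\phi$ with $\phi\wedge\phi'$ gives $\langle(\phi-\phi')^+,\zeta\rangle\ge0$. Therefore $\phi\vee\phi'$ is a maximizer for $\zeta'$, and equals $\phi'$.

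**Lemma 4.** *Assume $\mathcal E$, and let $\zeta$ be generic with $\|\zeta-\xi\|_\infty\le L^{-2}$. Then $\Phi_z^r(\zeta)=\Phi_z^\ell(\zeta)$ for all $z$ and all $\ell\le r\le L/10$. If $\zeta$ has sum zero, then $(\Phi_z^\ell(\zeta))_{z\in V}$ is a maximizer for $F(\zeta)$.*

*Proof.* Let $\phi=s+u$, with $u$ integer-valued, solve a local problem or the global one. Divide $\Gamma(u)$ into *clusters*, joining sites at distance at most four.

*Step 1: decomposition.* Cycles of length at most four generate all cycles of $\mathbb D$. To see this, use triangles to write each root in a basis of simple roots, and parallelograms to reorder steps.

Keep the increments of $u$ on the edges of one cluster, and set the others to zero. The result still sums to zero around every cycle of length at most four. If the cluster $\Gamma$ has diameter at most $\ell$, we may lift it to $\mathbb D$. These increments are then those of a function $u_\Gamma$. Since the complement of a box is connected, we can take $u_\Gamma=0$ outside the smallest box containing $\Gamma$.

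Let $u_\infty$ be $u$ minus all these functions. In a local problem, every piece, including $u_\infty$, vanishes on the connected exterior of the domain. In the global problem, add an integer to $\phi$ so that $u_\infty$ has median zero.

On each edge, the increment of a piece $v$ is either that of $u$ or zero. Thus $s+v$ is Lipschitz and $\phi-v$ is admissible. Optimality gives $\langle v,\zeta\rangle\ge0$.

*Step 2: clusters carry weight.* We claim that if $x\in\Gamma(u)$ is good, then $u$ changes along some edge joining $H^+$ to $H^-$ in $\mathcal B(x,4)$.

Suppose not. For each edge $zz'$ in $\mathcal B(x,2)$, the paths (10) show that $u$ has a single value on the $H^+$ neighbors of $z$ and the $H^-$ neighbors of $z'$. The ball is connected and contains a triangle, so all these values equal one integer $u_0$. Every site of $\mathcal B(x,2)$ thus has neighbors where $\phi=u_0+\frac12$ and where $\phi=u_0-\frac12$. Hence $|\phi-u_0|\le\frac12$ on this ball.

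Let $y\in\mathcal B(x,1)$. If $\phi_y$ is free to vary, optimizing it gives $u_y=u_0$. Otherwise $y$ is outside the domain of the local problem, and $u_y=0$. Only a fraction $2/d<c_0$ of the roots change a given coordinate, so $y$ has an $H^+$ neighbor outside the domain. Then $u_0=0$ as well. Thus $u$ is constant on $\mathcal B(x,1)$, contradicting $x\in\Gamma(u)$.

The edge given by the claim belongs to the cluster of $x$ and has weight at least one. For any piece $v$, with $\Gamma=\Gamma(v)$, it follows that
$$|\Gamma|\le\sum_{x\in\Gamma}M_x+(\Delta+1)^4\sum_e\omega(e).$$
Combine this with Lemma 3, $\langle v,\zeta\rangle\ge0$, and $|\Gamma^*|\le(\Delta+1)^2|\Gamma|$. For large $d$, and then large $L$, we obtain
$$|\Gamma^*|\le d^{15}\sum_{x\in\Gamma^*}M_x.\tag{11}$$

The sets $\Gamma^*$ of different clusters are connected and disjoint. Take $d$ so large that $2d^{15}e^{-c_1d/2}<1$. Then (5) and (11), applied to $u_\infty$, rule out clusters of diameter greater than $\ell$. So $u_\infty=0$.

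*Step 3: comparison of two solutions.* Let $s+u'$ solve the local problem on $\Lambda_\ell(z)$. Let $s+u$ solve the problem on $\Lambda_r(z)$, or the global problem. Each cluster $\Gamma$ of $\Gamma(u)\cup\Gamma(u')$ is a union of clusters of the two functions. Adding their inequalities (11) gives
$$|\Gamma^*|\le2d^{15}\sum_{x\in\Gamma^*}M_x,$$
so $|\Gamma^*|<\ell$ by (5).

Let $u_\Gamma,u'_\Gamma$ be the corresponding sums of pieces. If the smallest box containing $\Gamma$ does not contain $z$, both vanish at $z$. If it does, it lies in $\Lambda_\ell(z)$. Exchanging $u_\Gamma$ and $u'_\Gamma$ then keeps both solutions admissible and preserves the sum of their objectives. By uniqueness, $u_\Gamma=u'_\Gamma$. Summing over clusters gives $u_z=u'_z$. ∎

### 3.4 The threshold of the Wasserstein test

**Theorem 1.** *There is $d_0$ such that, for every $d\ge d_0$, under (1) and (2), the permutation test based on $W$ has threshold*
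$$t_N^*=k^{1/4}N^{-1/2}.$$
*If $t=\tau t_N^*$ with $\tau$ fixed, then, up to $o(1)$, the law of $\hat p$ depends on $(\tau,g)$ only through $\tau^2\int g^2$.*

*Proof.* We show that there is a finite constant $\chi=\chi(d)\ge\kappa$ such that, whenever $\theta=O(k^{-1/4})$,
$$F(\Pi\xi+\theta\mathbf g)-F(\Pi\xi)=\tfrac12\chi\,\theta^2k\int g^2+o_P(\sqrt k).\tag{12}$$

For $r\le r'\le2r$, the joint law of $\Phi_0^r(\xi)$ and $\Phi_0^{r'}(\xi)$ does not depend on $L$. Lemmas 2 and 4, with $L=20r$, show that they differ with probability $O(r^{-p})$ for every $p$. Summing over dyadic scales, $E\Phi_0^r(\xi)^2$ is bounded, and
$$\chi_r=\sum_{y\in\Lambda_{r+1}(0)}E[\Phi_0^r(\xi)\xi_y]$$
converges to a finite limit $\chi$. By monotonicity, every term of this sum is nonnegative.

Write $\Phi=\Phi^\ell$. By oddness, $E\Phi_x(\xi)=0$. For deterministic $f$ with $\|f\|_\infty=O(k^{-1/4})$, expanding the Gaussian likelihood ratio on $\Lambda_{\ell+1}(x)$ gives
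$$E\Phi_x(\xi+f)=\sum_yf_yE[\Phi_x(\xi)\xi_y]+O(\ell^{d+1}k^{-1/2}).$$
On that box $g_y=g_x+O(\ell/L)$. Uniformly for $0\le h\le\theta$ and constants $|\sigma|\le k^{-1/2}\log k$, we therefore have
$$E\Phi_x(\xi+h\mathbf g+\sigma)=\chi hg_x+o(k^{-1/4}).\tag{13}$$

The inequality $|\bar\xi|\le k^{-1/2}\log k$ fails with probability smaller than any negative power of $k$. Monotonicity and (13), at the two extreme values of $\sigma$, give
$$E\big|\Phi_x(\Pi\xi+h\mathbf g)-\Phi_x(\xi+h\mathbf g)\big|=o(k^{-1/4}).\tag{14}$$
Finite-range dependence gives
$$\operatorname{Var}\langle\mathbf g,\Phi(\xi+h\mathbf g)\rangle=O(k\ell^{d+2})=o(k^{3/2}).$$
Consequently, uniformly in $h$,
$$E\Big|\langle\mathbf g,\Phi(\Pi\xi+h\mathbf g)\rangle-\chi hk\int g^2\Big|=o(k^{3/4}).$$
On $\mathcal E$, Lemma 4 identifies this inner product with the derivative of $h\mapsto F(\Pi\xi+h\mathbf g)$, for almost every $h$. Integration proves (12).

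For the lower bound on $\chi$, use (14), Lemma 4 and $F\ge\frac12\|\cdot\|_1$:
$$\chi_\ell\ge E[\Phi_0(\xi)\xi_0]=k^{-1}EF(\Pi\xi)+o(1)\ge\kappa+o(1).$$

We next show that the null fluctuations have order $\sqrt k$. The Gaussian Poincaré inequality, Lemma 4 and (14) give
$$\operatorname{Var}F(\Pi\xi)\le E|\Phi(\Pi\xi)|^2+o(1)=O(k).$$
In the other direction, write $\Pi\xi=RU$ with $|U|=1$. The radius $R$ is independent of $U$ and has a uniformly bounded density. Moreover, $F(\Pi\xi)=RF(U)$, and $F(U)\ge\frac12\|U\|_1\ge c\sqrt k$ with probability tending to one. For each $\delta>0$, this gives
$$\sup_a\Pr\big(|F(\Pi\xi)-a|\le\delta\sqrt k\big)\le C\delta+o(1).\tag{15}$$

By Lemma 1 and (12), after a common centering and scaling, the $B+1$ statistics equal, up to $o_P(1)$,
$$Z_0+\frac\chi8\,\frac{t^2N}{\sqrt k}\int g^2,\quad Z_1,\ \dots,\ Z_B.$$
The $Z_i$ are i.i.d. and tight. By (15), the $o_P(1)$ errors change their order with vanishing probability. This proves the assertions for $t=O(t_N^*)$.

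Finally, suppose $t/t_N^*\to\infty$. Apply (12) at $\theta_0=\tau k^{-1/4}$, for a fixed $\tau>0$. The increment of $F$ there is positive with probability tending to one. By convexity, the increment at $\theta\ge\theta_0$ is then at least as large. Letting $\tau\to\infty$ proves that $\Pr(\hat p=0)\to1$. ∎

### 3.5 The threshold of the Sinkhorn test

**Theorem 2.** *Let $d\ge5$, and assume (1) and (2). Suppose that $\lambda=\lambda_N$ is bounded and that $\lambda L^2$ is bounded away from zero. Then the permutation test based on $S_\lambda$ has threshold*
$$\lambda^{1/2}k^{1/4}N^{-1/2}.$$

*Proof.* Let $K$ be the symmetric stochastic matrix with entries proportional to $\exp(-|x-y|^2/(\lambda L^2))$. Let $G=(I-K)^{-1}$ on vectors of sum zero.

The characters of $V$ are $x\mapsto e^{2\pi i\nu\cdot x/L}$. Represent each by an integer vector $\nu$ of least norm. Fix a basis $b_1,\dots,b_d$ of $\mathbb D$. The law $K(0,\cdot)$ dominates a fixed multiple of the law of $\sum m_jb_j$, with the $m_j$ independent and uniform on $\{0,\dots,\lceil\sqrt\lambda L\rceil\}$. The Fourier transform of the latter is a product of Dirichlet kernels, which gives
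$$1-\widehat K(\nu)\gtrsim\min(1,\lambda|\nu|^2).\tag{16}$$
Thus $\|G\|_{op}=O(1/\lambda)$ and $\operatorname{tr}G^2=O(k+\lambda^{-2}L^{d-4})=O(k)$. Also $G\ge I/2$.

Since $g$ is Lipschitz, $\langle\mathbf g,(I-K)\mathbf g\rangle=O(k\lambda)$. Cauchy–Schwarz and the operator bound now give
$$\langle\mathbf g,G\mathbf g\rangle\asymp k/\lambda.\tag{17}$$

Let $T^0$ be optimal for $S_\lambda(\mathbf c,\mathbf c)$. It satisfies $\lambda\log T^0_{xy}=f_x+f_y-D_{xy}$ for some $f$. Since $\mathbf a+\mathbf b=2\mathbf c$ for every split,
$$S_\lambda(\mathbf a,\mathbf b)-S_\lambda(\mathbf c,\mathbf c)=\lambda\min_T\operatorname{KL}(T\,|\,T^0),\tag{18}$$
where $T$ ranges over the couplings of $\mathbf a$ and $\mathbf b$.

By (1), $T^0_{xy}=k^{-1}w_xw_yK_{xy}(1+O(k^{-9}))$ for a positive vector $w$. By Lemma 1, $w_x(Kw)_x=1+O_P(k^{-9})$ uniformly. Subtracting these equations at a maximum and at a minimum of $w$ gives
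$$K_{00}(\max w^2-\min w^2)=O_P(k^{-9}).$$
As $K_{00}\ge1/k$, we conclude that $T^0_{xy}=k^{-1}K_{xy}(1+O_P(k^{-8}))$ uniformly.

Put $\delta=(\mathbf a-\mathbf b)/2$, and let $v$, with sum zero, solve
$$\sum_yT^0_{xy}(v_x-v_y)=\delta_x.$$
Comparison of Dirichlet forms, together with (2), gives
$$\|v\|_\infty=O_P(k^{-8}),\qquad\langle v,\delta\rangle=k\langle\delta,G\delta\rangle(1+O_P(k^{-8})).$$
The matrix $T^0_{xy}(1+v_x-v_y)$ is admissible in (18). On the other hand, every admissible $T$ satisfies
$$\operatorname{KL}(T\,|\,T^0)\ge2\langle v,\delta\rangle-\log\sum_{x,y}T^0_{xy}e^{v_x-v_y}.$$
Taylor expansion of these two bounds shows that the minimum in (18) is $\langle v,\delta\rangle(1+O_P(k^{-8}))$. Lemma 1 then yields
$$\frac N\lambda\big(S_\lambda(\mathbf a^i,\mathbf b^i)-S_\lambda(\mathbf c,\mathbf c)\big)=\langle\eta^i,G\eta^i\rangle+o_P(1).$$

The form $\langle\Pi\xi,G\Pi\xi\rangle$ has variance $2\operatorname{tr}G^2=O(k)$. It also satisfies (15), because it equals $R^2\langle U,GU\rangle$, with $\langle U,GU\rangle\ge1/2$, and the density of $R^2$ is $O(k^{-1/2})$.

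The observed form contains two further terms. By (17), the deterministic one is
$$\mathcal S=\theta^2\langle\mathbf g,G\mathbf g\rangle\asymp t^2N/\lambda.$$
The cross term is centered, with variance $O(\mathcal S/\lambda)$. It is $o_P(\mathcal S+\sqrt k)$, since $1/\lambda=o(\sqrt k)$. The two requirements for a threshold therefore hold according as $\mathcal S/\sqrt k$ tends to zero or to infinity. ∎

## 4 Power comparison

Pearson's statistic is proportional to $\sum_x(a_x-b_x)^2/c_x$. The last part of the preceding proof applies to it with $G=I$. For $d\ge d_0$, we thus have the following thresholds on one and the same partition.

| Statistic | Threshold |
|---|---|
| Chi-square | $k^{1/4}N^{-1/2}$ |
| $S_\lambda$, with $\lambda>0$ fixed | $k^{1/4}N^{-1/2}$ |
| $S_\lambda$, with $\lambda\asymp k^{-2/d}$ | $k^{1/4-1/d}N^{-1/2}$ |
| $W=S_0$ | $k^{1/4}N^{-1/2}$ |

Power is therefore not monotone in $\lambda$. Take any direction $g$ and any $t$ with
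$$k^{1/4-1/d}\ll t\sqrt N\ll k^{1/4}.$$
The Sinkhorn test with $\lambda\asymp k^{-2/d}$ has power tending to one, while the Wasserstein $p$-value behaves as under the null hypothesis.

### 4.1 An example with exact $k$-means cells

Let the two distributions put masses $1/k$ and $(1+tg_x)/k$ uniformly on the balls of radius $k^{-10}$ about the points $x/L$. One center in each ball gives a mean squared error of at most $k^{-20}$. With probability tending to one, leaving some $x/L$ without a center within distance $1/(4L)$ costs at least $c/(kL^2)$.

The exact $k$-means solution thus has one center for each ball, located at the mean of the observations in that ball. Condition (1) holds, and the frequencies have the same law as for the cells $C_x$. Both theorems apply unchanged.

### 4.2 Comments on the assumptions

Some restriction on the dimension is necessary in Theorem 1. For every $d\ge3$, (16) with $\lambda=L^{-2}$ gives $\operatorname{tr}G=O(k)$. A Lipschitz $\phi$ satisfies $\langle\phi,(I-K)\phi\rangle=O(k)$, so Cauchy–Schwarz gives $F(\Pi\xi)=O_P(k)$. Testing against a multiple of $L\mathbf g$ gives $F(\mathbf g)\gtrsim Lk$. By the triangle inequality, $W$ detects the alternative whenever $t\gg k^{1/2-1/d}N^{-1/2}$. For $d=3$, this improves on the chi-square threshold.

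We have not computed $d_0$, and the proof would give a large value. The argument uses the integrality of the transport problem, the presence of triangles in the neighbor graph, and the fact that each site has order $d^2$ neighbors. It does not cover the cubic grid or the optimal $k$-means partition of a uniform sample. Nor does it determine how much of the difference observed in [5], with ten cells in dimension five, is due to this mechanism.
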